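# Lower Bounds for Compressed Residual Subspace Analysis: The Costs of Different Intrinsic Dimensions Add

Claude

*Autonomous unpublished manuscript*

**Abstract** Residual subspace anomaly detection depends on the spectrum of a data matrix that may be too large to collect. We ask how many linear measurements, all chosen before the data are seen, are needed to estimate this spectrum. Our main result is a summation law. Suppose that the largest eigenvalue must be estimated with small relative error $\epsilon_r$ whenever the stable rank lies in $[r,2r)$, for $r$ in a finite set of sufficiently large powers of two. For sufficiently large matrices, the number of measurements required has order $\sum_r r^2/\epsilon_r^2$. The known lower bound gives only the largest term. Consequently, for every $K$, small $\epsilon$ and both matrix dimensions at least a constant times $K/\epsilon^2$, estimating the largest eigenvalue $\lambda_1$ within $\epsilon(\lambda_1+\text{total energy}/K)$ takes $\Theta(K^2\epsilon^{-2}\log(1/\epsilon))$ measurements. When $K$ is at most a fixed power of $1/\epsilon$, we prove the same lower bound for estimating the energy outside the first $K$ principal components with relative error $\epsilon$. This improves the $\Omega(K^2/\epsilon^2)$ bound of Li, Lin and Woodruff in that range.

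**Keywords** anomaly detection · residual subspace analysis · random projection · linear sketches · lower bounds · stable rank

## 1 Introduction

A network of $N$ sensors observed at $L$ instants produces a matrix $X\in\mathbb R^{N\times L}$. The residual subspace method removes its first $K$ principal components and sets an alarm threshold from the remaining eigenvalues [9]. Pham, Venkatesh, Lazarescu and Budhaditya [13] proposed running this method on a random projection of $X$. Assuming a negligible residual, they bound the change in each principal eigenvalue by a multiple of $\lambda_1\sqrt{K/M}$, where $M$ is the projected dimension. In their Section 4.4 they suggest projecting along sensors and time together, so that the amount of data collected depends on neither $N$ nor $L$.

This suggestion raises the question of how far the compression can go. We allow the network to deliver any $m$ linear combinations of the entries of $X$, and the central node to process them in any way. We study two tasks.

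*Case 1:* The central node estimates the largest eigenvalue, without being told the intrinsic dimension of the data.

*Case 2:* It estimates the residual energy, which is the mean of the detection statistic.

For data of intrinsic dimension $r$, relative error $\epsilon$ in the largest eigenvalue is known to require $\Omega(r^2/\epsilon^2)$ measurements [12]. One might expect a single set of measurements to serve all values of $r$ at the price of the most demanding one. We show that this is impossible. The following results assume small errors and sufficiently large $N$ and $L$.

- The costs of geometrically separated intrinsic dimensions add, up to an absolute constant (Theorem 1). This holds for every assignment of errors to dimensions.
- The eigenvalue guarantee that random projection provides for general data costs $\Theta(K^2\epsilon^{-2}\log(1/\epsilon))$ measurements, for every $K$ (Corollary 1).
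- For $K$ polynomially bounded in $1/\epsilon$, the residual energy costs $\Omega(K^2\epsilon^{-2}\log(1/\epsilon))$ measurements (Theorem 2). For $K\ge2$, this holds even when the first $K$ components carry 90% of the energy, the level used in [13].

The lower bounds are the contribution of this paper. We include a short upper bound for Case 1, assembled from known ingredients, to show that they cannot be raised there.

Section 2 reviews earlier work and Section 3 gives background. Section 4 states and discusses the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

Three lines of work are relevant.

The first analyses *compressed detectors*. After the proposal in [13], the closest studies are those of Ding and Kolaczyk [6], who treat the compressed statistic under a spiked model, and Sharan, Gopalan and Wieder [14], who approximate subspace anomaly scores by sketching.

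The second concerns *two-sided projections* $\Phi X\Psi^T$. Andoni and Nguyen [2] used them to estimate heavy eigenvalues and the residual. Swartworth and Woodruff [15] showed that $O(\epsilon^{-4})$ measurements estimate all eigenvalues of a symmetric matrix within $\epsilon\|X\|_F$. Li, Lin and Woodruff [11] proved that the optimal size of a two-sided sketch for the residual is $\Theta(K^2/\epsilon^4)$.

The third concerns *general linear sketches* and is closest to our work. Li and Woodruff [12] proved that the operator norm of an $(r/\epsilon^2)\times r$ matrix requires $\Omega(r^2/\epsilon^2)$ measurements for relative error $\epsilon$. From their method, [11, Theorem 3.3] derives $\Omega(K^2/\epsilon^2)$ for the residual. Each bound uses inputs at a single scale. Yang [18] recently proved nearly quadratic bounds for non-even Schatten norms at constant accuracy by matching spectral moments.

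We borrow the second moment method [8], in the truncated form for rank-one spikes used in [12], and moment-matched priors [10]. Obtaining a logarithm from geometrically spaced scales is familiar from sparse recovery [7]. What we add is a quantity that measures how much of an arbitrary sketch is useful at one scale, and a proof that this quantity controls the testing error at that scale.

## 3 Background

### 3.1 Residual Subspace Analysis

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $XX^T$. We omit the factor $1/L$, which affects none of our statements. The residual energy and the stable rank are

$$\theta_1=\sum_{i>K}\lambda_i,\qquad \operatorname{sr}(X)=\|X\|_F^2/\lambda_1 .$$

We use the stable rank as the intrinsic dimension. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the operator norm and the Frobenius inner product, and $\sigma_i$ is the $i$th largest singular value. The letters $c,C$ denote positive absolute constants that may change between uses.

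### 3.2 Random Projection

We use three known facts.

**(F1)** [5, 17] The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. For a matrix of independent uniform signs, they lie in $\sqrt a\pm C(\sqrt b+t)$ with probability at least $1-2e^{-t^2}$.

**(F2)** [4, Theorem 1] Let $\Phi$ have $b\ge Cr$ rows and independent $N(0,1/b)$ entries. With probability at least $0.99$,
$$\|X^T\Phi^T\Phi X-X^TX\|\le C\sqrt{r/b}\,(\lambda_1+\|X\|_F^2/r).$$

**(F3)** [1, Theorem 2.2.3] If two bounded Gaussian processes have the same mean function, and every increment of the first has no larger variance than that of the second, then the first has no larger expected supremum.

Apply (F2) and Chebyshev's inequality on each side of $Z=\Phi X\Psi^T$, where $\Psi$ is an independent Gaussian projection of the same kind. With probability at least $0.95$,

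$$\big|\|Z\|^2-\lambda_1\big|\le C\sqrt{r/b}\,\Big(\lambda_1+\frac{\|X\|_F^2}{r}\Big),\qquad \|Z\|_F^2=\Big(1\pm \frac C{\sqrt b}\Big)\|X\|_F^2. \tag{1}$$

With $r=K$, the first inequality is the form that the eigenvalue bound of [13] takes for $\lambda_1$ when the residual is not neglected.

## 4 Limits of Linear Compression

### 4.1 System Setup

A *scheme* draws matrices $F_1,\dots,F_m$ independently of $X$ and receives $y_\ell=\langle F_\ell,X\rangle$. Its output is any measurable, possibly randomized, function of $y$ and the $F_\ell$. Every guarantee must hold with probability at least $2/3$ for each fixed admissible $X$. Sensor sub-sampling, temporal sub-sampling and their combination are all schemes.

Put $n=\min(N,L)$. Our hard inputs are supported on the leading $n\times n$ block. We may therefore restrict the $F_\ell$ to that block and replace them by an orthonormal basis of their span. This loses no information and does not increase $m$.

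Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $\sum_\ell F_\ell F_\ell^T$, so that $\sum_i\omega_i\le m$. If the scheme samples entries, $\omega_i$ counts the samples taken from sensor $i$. Define the *effective number of sensors at scale $p$* by

$$\nu_p=\sum_i\min\{1,\ \omega_i^2/p^2\}.$$

Let $\mathcal P$ be a set of positive numbers whose consecutive ratios are at least 2. For each $\omega\ge0$, we have $\sum_{p\in\mathcal P,\,p\le\omega}p\le2\omega$ and $\sum_{p\in\mathcal P,\,p>\omega}\omega^2/p\le2\omega$. Hence

$$\sum_{p\in\mathcal P}p\,\nu_p\le4m. \tag{2}$$

All scales thus draw on one budget.

### 4.2 Theoretical Analysis

#### 4.2.1 Case 1: The largest eigenvalue

**Theorem 1** *There are absolute constants $r_0,c_0,C_0>0$ with the following property. Let $\mathcal R$ be a finite nonempty set of powers of two, each at least $r_0$. Let $0<\epsilon_r\le c_0$ for $r\in\mathcal R$, and suppose that $n\ge C_0\max_r r/\epsilon_r^2$. Consider schemes that satisfy $|\hat\lambda-\lambda_1|\le\epsilon_r\lambda_1$ whenever $r\in\mathcal R$ and $r\le\operatorname{sr}(X)<2r$. The least number of measurements of such a scheme is*

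$$\Theta\Big(\sum_{r\in\mathcal R}\frac{r^2}{\epsilon_r^2}\Big).$$

*The lower bound holds even if $r$ is revealed after the measurements have been chosen.*

**Corollary 1** *For all $K\ge1$, $0<\epsilon\le c$ and $n\ge CK/\epsilon^2$, the least number of measurements that guarantees*

$$|\hat\lambda-\lambda_1|\le\epsilon\,(\lambda_1+\|X\|_F^2/K) \tag{3}$$

*for all $X$ is $\Theta(K^2\epsilon^{-2}\log(1/\epsilon))$.*

The lower bound also applies to any stronger guarantee, such as error $\epsilon(\lambda_i+\theta_1/K)$ in every eigenvalue. Taking $K=1$ shows that error $\epsilon\|X\|_F^2$ in $\lambda_1$ costs $\Theta(\epsilon^{-2}\log(1/\epsilon))$ measurements. The total energy itself can be estimated to that accuracy with $O(\epsilon^{-2})$ Gaussian measurements.

#### 4.2.2 Case 2: The residual energy

**Theorem 2** *For every $a\ge1$ there are $c_a,\epsilon_a>0$ with the following property. Let $0<\epsilon\le\epsilon_a$, $1\le K\le\epsilon^{-a}$ and $n\ge CK/\epsilon^2$. Any scheme that satisfies $|\hat\theta-\theta_1|\le\epsilon\theta_1$ for all $X$ has*

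$$m\ge c_a\,K^2\epsilon^{-2}\log(1/\epsilon).$$

*For $K\ge2$, this remains true if accuracy is required only when $\sum_{i\le K}\lambda_i\ge0.9\|X\|_F^2$.*

#### 4.2.3 The cost of one scale

Both lower bounds follow from (2) and the next statement.

**Proposition 1** *There is an absolute constant $C_1$, and for each $\gamma\in(0,1]$ there are constants $0<c_\gamma\le10^{-3}$ and $C_\gamma\ge C_1$, with the following property. Let $K\ge1$ and $p\ge C_\gamma K^{1+\gamma}$ be integers, let $0<\delta\le c_\gamma$, and let $n\ge C_1p/\delta^2$. Among the $n\times n$ matrices with $|\|X\|_F^2-2|\le C_1/\sqrt n$, define*

$$\mathcal X_0=\{1-\delta\le2p\lambda_1\le1+14\delta\},\qquad
\mathcal X_1=\{1+16\delta\le2p\lambda_K\le2p\lambda_1\le1+25\delta\}.$$

*Any scheme that distinguishes $\mathcal X_0$ from $\mathcal X_1$ satisfies $\mathbb E[p\,\nu_p]\ge c_\gamma\,p^2/\delta^2$.*

The hypotheses give $C_1/\sqrt n\le\delta$. All matrices in these two sets therefore satisfy $\|X\|_F^2\le3$ and $3p\le\operatorname{sr}(X)\le5p$.

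### 4.3 Justification of the Bounds

The square in the definition of $\nu_p$ is essential. With a first power, the left side of (2) could itself be of order $m\log m$, and nothing would be gained. The square arises because we hide the signal in the covariance of the rows of $X$, rather than in their mean. A sensor measured $\omega<p$ times then supplies information of order $(\omega/p)^2$.

The main obstacle is that a sketch may concentrate this information in a few directions of the unknown covariance. We mask those directions with Gaussian noise and treat the others by a direct likelihood calculation.

Theorem 1 also explains why some guarantees have no logarithm. Error $\epsilon\|X\|_F$ in $\sigma_1$ corresponds to $\epsilon_r\asymp\epsilon\sqrt r$ for $r\lesssim\epsilon^{-2}$. The sum is then geometric and has order $\epsilon^{-4}$, in agreement with [15]. Under (3), every scale between $K$ and a constant times $K/\epsilon$ contributes equally.

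### 4.4 Discussion

Choosing the measurements in advance is what causes the logarithm in Corollary 1. The scheme in Appendix B reads only a coarse sketch and one further block, each of size $O(K^2/\epsilon^2)$. A second round of communication would therefore remove the logarithm. A promise that the first $K$ components carry 90% of the energy also removes it, since then $\operatorname{sr}(X)\le K/0.9$ and one block suffices. Theorem 2 shows that this promise does not remove it for the residual.

We do not prove a matching upper bound for Theorem 2, or treat $K$ superpolynomial in $1/\epsilon$ there. Our results concern the spectral quantities on which the threshold is built, and are not bounds on the false alarm rate.

## 5 Conclusions

In the ranges stated above, a linear summary fixed in advance must pay separately for each order of magnitude of the intrinsic dimension. This determines, up to constants, how far the eigenvalue guarantee (3) of random projection can be compressed. It also adds a factor $\log(1/\epsilon)$ to the known lower bound for the residual energy when $K$ is polynomial in $1/\epsilon$.

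## Appendix A: Proof of Proposition 1

### A.1 The hard inputs

Set

$$d=1+\lfloor\gamma\log_{11}K\rfloor,\quad k=400K\cdot11^d,\quad \tau=(220\cdot40000\cdot11^{1/\gamma})^2,\quad\kappa=\frac1{256\tau^2}.$$

Since $K\le 11^{d/\gamma}$, we have

$$k\le4400K^{1+\gamma},\qquad k\,(400/\tau)^{d/2}\le0.01. \tag{4}$$

We take $c_\gamma$ small enough that $\delta\le1/(12\tau)$.

*Amplitudes.* Let $x_j=10j/d$ for $0\le j\le d$. Lagrange interpolation gives weights $w_j$ such that $f(20)=\sum_jw_jf(x_j)$ for every polynomial $f$ of degree at most $d$. They satisfy

$$\sum_j|w_j|\le\sum_j\frac{(2d)^d}{j!(d-j)!}=\frac{(4d)^d}{d!}\le11^d.$$

Put $w=\sum_jw_j^+=1+\sum_jw_j^-$. Let $\mu_0$ give mass $w_j^+/w$ to $x_j$. Let $\mu_1$ give mass $w_j^-/w$ to $x_j$ and mass $1/w\ge11^{-d}$ to $20$. These probability measures have equal moments up to degree $d$.

*The perturbation.* Under hypothesis $h\in\{0,1\}$, let

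$$V=W+\sum_{t=1}^k s_tz_t,\qquad z_t=u_tv_t^T/\sqrt p.$$

Here $W$ is a $p\times p$ standard Gaussian matrix, $u_t,v_t$ are uniform sign vectors, and $s_t\sim\mu_h$, all independent.

Let $\mathcal E$ be the event that $\|W\|\le3\sqrt p$ and that all singular values of $[u_1\cdots u_k]/\sqrt p$ and $[v_1\cdots v_k]/\sqrt p$ lie in $[0.99,1.01]$. For $C_\gamma$ large, (4) and (F1) give $\Pr(\mathcal E^c)\le6e^{-cp}$ and

$$k\,\big(e^{-\kappa p/2}+2\Pr(\mathcal E^c)\big)\le0.01. \tag{5}$$

On $\mathcal E$, every sum of a subset of the spikes $s_tz_t$ has norm at most $21\sqrt p$, so $\|V\|\le24\sqrt p$. Outside $\mathcal E$, we reset $V$ to zero.

Under hypothesis 0, the event $\mathcal E$ gives $\sigma_1(V)\le13.5\sqrt p$. Under hypothesis 1, the number of amplitudes equal to 20 is binomial with mean at least $400K$. By Chebyshev's inequality, it is at least $K$ with probability at least $0.99$. On this event and $\mathcal E$, we have $\sigma_K(V)\ge(20\cdot0.99^2-3)\sqrt p\ge16.5\sqrt p$.

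*The data.* Define

$$H(V)=\frac{\delta}{\sqrt p}\begin{pmatrix}0&V\\V^T&0\end{pmatrix},\qquad
X=\frac1n\Big(G+\frac1{\sqrt{2p}}\,A\,(I+H(V))^{1/2}B^T\Big),$$

where $G$ is $n\times n$, the matrices $A,B$ are $n\times2p$, and all three are independent standard Gaussian matrices.

By (F1) and Weyl's inequality, with probability at least $0.99$,

$$2p\lambda_i=1+\delta\,\sigma_i(V)/\sqrt p+O(\sqrt{p/n})\qquad(i\le p).$$

The error term is at most $\delta/2$ for $C_1$ large.

Given $B$ and $V$, the rows of $nX$ are independent with law $N(0,\Lambda)$, where $\Lambda=I+B(I+H)B^T/(2p)$. Thus $\|X\|_F^2$ has conditional mean $\operatorname{tr}\Lambda/n$ and conditional variance $2\|\Lambda\|_F^2/n^3$. Since $\operatorname{tr}H=0$, the conditional mean has expectation 2 and variance $O(1/(pn))$. Also $\mathbb E\|\Lambda\|_F^2=O(n^2)$. Hence $|\|X\|_F^2-2|\le C_1/\sqrt n$ with probability at least $0.99$.

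Altogether, under hypothesis $h$,

$$\Pr(X\in\mathcal X_h)\ge0.95. \tag{6}$$

### A.2 What the measurements reveal

Fix orthonormal $F_1,\dots,F_m$. Given $B$ and $V$, the law of $X$ is invariant under left rotations. We may therefore assume that $\sum_\ell F_\ell F_\ell^T=\operatorname{diag}(\omega_i)$. We reveal $B$ to the decoder.

Let $M_i$ be the $m\times n$ matrix whose $\ell$th row is the $i$th row of $F_\ell$. Then $\sum_iM_iM_i^T=I$. Put

$$S=I+\frac1{2p}\sum_iM_iBB^TM_i^T,\qquad J_i=\frac{S^{-1/2}M_iB}{\sqrt{2p}},\qquad J=[J_1\cdots J_n].$$

We have $JJ^T\preceq I$. The whitened observation $Y=nS^{-1/2}y$ has conditional law

$$Y\sim N(0,I+\Gamma(V)),\qquad \Gamma(V)=J\,(I_n\otimes H(V))\,J^T .$$

The map $\Gamma$ is linear in $V$ and depends on $B$. Let $E_{jl}$ denote the standard basis of $\mathbb R^{p\times p}$. Since $\Gamma(V)^2\preceq J(I_n\otimes H(V)^2)J^T$ and $\sum_{j,l}H(E_{jl})^2=\delta^2I$,

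$$\|\Gamma(V)\|\le\delta\|V\|/\sqrt p,\qquad\sum_{j,l}\Gamma(E_{jl})^2\preceq\delta^2I. \tag{7}$$

We next show that

$$\mathbb E_B\operatorname{tr}(\Gamma^*\Gamma)=\sum_{j,l}\mathbb E_B\|\Gamma(E_{jl})\|_F^2\le4p\delta^2\nu_p. \tag{8}$$

Call $i$ *heavy* if $\omega_i>p$ and *light* otherwise, and let $n_H$ be the number of heavy indices. Fix $j,l$, write $H=H(E_{jl})$, and split $\Gamma(E_{jl})=\sum_iJ_iHJ_i^T$ into its heavy and light parts.

The heavy part is $I_{n_H}\otimes H$ multiplied on both sides by contractions. Its squared Frobenius norm is at most $2n_H\delta^2/p$.

For the light part, deleting the two factors $S^{-1/2}$ cannot decrease the Frobenius norm. Let $F'_\ell$ be $F_\ell$ with its heavy rows set to zero, and let $b_j$ be the $j$th column of $B$. After the deletion, entry $(\ell,\ell')$ equals

$$\frac{\delta}{2p^{3/2}}\,b_j^T(Q+Q^T)\,b_{p+l},\qquad Q=F_{\ell'}'^{\,T}F'_\ell .$$

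Its second moment is at most $\delta^2\|Q\|_F^2/p^3$. Moreover,

$$\sum_{\ell,\ell'}\|F_{\ell'}'^{\,T}F'_\ell\|_F^2=\Big\|\sum_\ell F'_\ell F_\ell'^{\,T}\Big\|_F^2=\sum_{i\text{ light}}\omega_i^2 .$$

Combining the two parts gives

$$\mathbb E_B\|\Gamma(E_{jl})\|_F^2\le\frac{\delta^2}{p}\Big(4n_H+2\sum_{i\text{ light}}\frac{\omega_i^2}{p^2}\Big)\le\frac{4\delta^2\nu_p}{p}.$$

Summing over $j,l$ proves (8).

### A.3 Hiding one spike

Fix $B$ such that $\operatorname{tr}(\Gamma^*\Gamma)\le\kappa p^2$. Let $P$ be the spectral projector of $\Gamma^*\Gamma$ onto its eigenvalues greater than 1, and let $P^\perp=I-P$. For $z=uv^T/\sqrt p$, put $\Delta_z=\Gamma(P^\perp z)$. Since $\|z\|_F=\sqrt p$, (7) gives $\|\Delta_z\|\le\delta$. For $s\in[0,20]$, define

$$\mathsf P_{s,z}=N(sPz,\,I_{p^2})\otimes N(0,\,I_m+2s\Delta_z).$$

Let $\mathsf Q_h$ be the mixture of these laws over $s\sim\mu_h$ and uniform sign vectors $u,v$.

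**Lemma 1** $\operatorname{TV}(\mathsf Q_0,\mathsf Q_1)\le(400/\tau)^{d/2}+e^{-\kappa p/2}$.

*Proof.* Let $\mathcal L_{s,z}$ be the density of $\mathsf P_{s,z}$ relative to the standard Gaussian law. Gaussian integration shows that $\mathbb E[\mathcal L_{s,z}\mathcal L_{s',z'}]=f_{z,z'}(ss')$, where

$$f_{z,z'}(t)=e^{t\langle z,Pz'\rangle}\det(I-4t\Delta_z\Delta_{z'})^{-1/2}.$$

We extend this function to complex $|t|\le\tau$ by expanding the logarithm of the determinant. The series converges because $4\tau\delta^2\le1/2$. For $j\ge2$,

$$|\operatorname{tr}(\Delta_z\Delta_{z'})^j|\le\delta^{2(j-2)}\|\Delta_z\Delta_{z'}\|_F^2.$$

It follows that

$$|f_{z,z'}(t)|\le\exp\big(\tau|\langle\mathcal Az,z'\rangle|+8\tau^2\|\Delta_z\Delta_{z'}\|_F^2\big),\qquad \mathcal A=P+2P^\perp\Gamma^*\Gamma P^\perp. \tag{9}$$

Here $0\preceq\mathcal A\preceq2I$ and $\operatorname{tr}\mathcal A\le2\kappa p^2$.

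Call $z$ *good* if $\langle z,\mathcal Az\rangle\le16\kappa p$. Lemma 4(ii) of Appendix D, applied to $\mathcal A/16$, and Markov's inequality show that $z$ fails to be good with probability at most $e^{-\kappa p/2}$. A good $z$ satisfies

$$\|\mathcal Az\|_F^2\le32\kappa p,\qquad\|\Delta_z\|_F^2\le8\kappa p .$$

Fix a good $z$ and average over $z'$. Lemma 4(i), applied to $\pm2\tau\mathcal Az$, gives

$$\mathbb E\,e^{2\tau|\langle\mathcal Az,z'\rangle|}\le2e^{1/2}.$$

Next write $16\tau^2\|\Delta_z\Delta_{z'}\|_F^2=\langle z',\mathcal Bz'\rangle$ with $\mathcal B\succeq0$. The map $\Gamma P^\perp$ is a contraction for the Frobenius norm, so $\|\mathcal B\|\le16\tau^2\delta^2\le1/9$.

The matrix sum in (7) is the same for every orthonormal basis of $\mathbb R^{p\times p}$. Choosing a basis adapted to $P$ shows that $\sum_{j,l}\Gamma(P^\perp E_{jl})^2\preceq\delta^2I$. Therefore

$$\operatorname{tr}\mathcal B\le16\tau^2\delta^2\|\Delta_z\|_F^2\le\kappa p .$$

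Lemma 4(ii) now gives $\mathbb Ee^{\langle z',\mathcal Bz'\rangle}\le e^{4\kappa}\le e^{1/2}$. By Cauchy–Schwarz, the right side of (9) has expectation at most $\sqrt{2e}<3$.

Thus $g(t)=\mathbb E[\mathbf 1_{z,z'\text{ good}}\,f_{z,z'}(t)]$ is analytic and bounded by 3 on $|t|\le\tau$. Its Taylor coefficients satisfy $|g_j|\le3\tau^{-j}$. Since $\mu_0$ and $\mu_1$ share their first $d$ moments,

$$\Big\|\int\mathbb E_z[\mathbf 1_{z\text{ good}}\,\mathcal L_{s,z}]\,d(\mu_1-\mu_0)(s)\Big\|_{L^2}^2
=\sum_{j>d}g_j\Big(\int s^j\,d(\mu_1-\mu_0)\Big)^2\le3\Big(\frac{400}\tau\Big)^d .$$

Bounding the $L^1$ norm by the $L^2$ norm, and adding the probability that $z$ is not good, proves the lemma. ∎

### A.4 Hiding all spikes

Keep $B$ as in A.3. Change the laws of the amplitudes from $\mu_0$ to $\mu_1$ one at a time. At one such step, write $V=V_0+W+sz$ before the reset, where $V_0$ is the sum of the other spikes.

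Put $W'=W+sPz$, and draw $Y'\sim N(0,I+2s\Delta_z)$ conditionally independently of everything else. The pair $(W',Y')$ has law $\mathsf Q_h$ when $s\sim\mu_h$, and it is independent of $V_0$.

Given this pair, a simulator draws $V_0$ and outputs

$$Y'/\sqrt2+Y'',\qquad Y''\sim N\big(0,\tfrac12I+\Gamma(V_0+W')\big).$$

It outputs zero if the displayed covariance is not positive semidefinite. The simulator is the same under both laws of $s$.

On $\mathcal E$, we have $\|V_0+W'\|\le44\sqrt p$, so the covariance is positive definite by (7). Conditionally on $W$ and all spikes, the output is then centred Gaussian with covariance

$$I+\Gamma(V_0+W')+s\Gamma(P^\perp z)=I+\Gamma(V).$$

This is the conditional law of $Y$. One step therefore changes the law of $Y$ by at most $\operatorname{TV}(\mathsf Q_0,\mathsf Q_1)+2\Pr(\mathcal E^c)$ in total variation. By Lemma 1, (4) and (5), all $k$ steps change it by at most $0.02$.

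By (8) and Markov's inequality, the condition on $B$ fails with probability at most $4\delta^2\nu_p/(\kappa p)$. For fixed measurement matrices, the two laws of $(B,y)$ are thus within total variation distance

$$0.02+\frac{4\delta^2\nu_p}{\kappa p}.$$

On the other hand, (6) shows that the acceptance probabilities of a correct scheme under the two hypotheses differ by at least $2\cdot0.95\cdot\frac23-1>0.26$. Averaging over the measurement matrices gives $\mathbb E[p\nu_p]\ge0.06\,\kappa\,p^2/\delta^2$. Taking $c_\gamma\le0.06\kappa$ completes the proof. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

### B.1 Lower bounds

For $r\in\mathcal R$, apply Proposition 1 with $K=\gamma=1$, $p=3r/8$ and $\delta=2\epsilon_r$. Its hypotheses hold for suitable $r_0,c_0,C_0$. Both sets $\mathcal X_0,\mathcal X_1$ have stable ranks in $[3p,5p]\subset[r,2r)$.

Since
$$(1+14\delta)(1+\delta/2)<1+15\delta<(1+16\delta)(1-\delta/2),$$
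comparing $2p\hat\lambda$ with $1+15\delta$ distinguishes the two sets. Hence $\mathbb E[p\nu_p]\ge cr^2/\epsilon_r^2$. Summing over $r$ and using (2) proves the lower bound of Theorem 1. The decoder may depend on $r$ throughout this argument.

For Corollary 1, let $\mathcal R$ be the powers of two between $\max(K,r_0)$ and $c_0K/(3\epsilon)$. On the class indexed by $r$, guarantee (3) gives relative error at most $\epsilon_r=3\epsilon r/K$. There are $\Omega(\log(1/\epsilon))$ classes, and each contributes $K^2/(9\epsilon^2)$ to the sum. ∎

### B.2 Upper bounds

The next lemma is a finite-sample form of the outlier formula of [3]. Its proof uses Gaussian comparison as in [5] and a Householder reduction as in [16].

**Lemma 2** *Let $Z$ and $G$ be $b\times b$, with $Z$ fixed and $G$ standard Gaussian. If $\sigma=\|Z\|\ge2s\sqrt b>0$, then*
$$\big|\mathbb E\|Z+sG\|-\sigma-s^2b/\sigma\big|\le Cs\|Z\|_F/\sigma .$$

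*Proof.* For unit vectors, $\|uv^T-u'v'^T\|_F^2\le\|u-u'\|^2+\|v-v'\|^2$. So (F3) bounds $\mathbb E\|Z+sG\|$ by

$$\mathbb E\max_{\|u\|=\|v\|=1}\big[u^TZv+s\,g^T(u,v)\big],\qquad g\sim N(0,I_{2b}).$$

Let $\mathcal Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. For $x>\sigma$, completing the square bounds the maximum by $x+\frac{s^2}2g^T(xI-\mathcal Z)^{-1}g$. Its expectation is

$$x+s^2\sum_{i=1}^b\frac{x}{x^2-\sigma_i(Z)^2}\le x+\frac{s^2b}{x}+\frac{s^2\|Z\|_F^2}{x(x^2-\sigma^2)}.$$

Taking $x^2=\sigma^2+s\|Z\|_F$ proves the upper estimate.

For the lower estimate, we may take $Z$ diagonal with first entry $\sigma$. Negating its other entries leaves $\mathbb E\|Z+sG\|$ unchanged. Convexity then gives $\mathbb E\|Z+sG\|\ge\mathbb E\|\sigma e_1e_1^T+sG\|$.

Successive left and right Householder transformations that fix $e_1$ make $G$ tridiagonal. Its diagonal entries are $N(0,1)$, and its entries at $(j,j+1)$ and $(j+1,j)$ have law $\chi_{b-j}$. Test on both sides with the vector whose $j$th entry is $\sqrt{1-t^2}\,t^{j-1}$, where $t=s\sqrt b/\sigma\le1/2$. Using $\mathbb E\chi_{b-j}\ge\sqrt b-(j+1)/\sqrt b$, we obtain the lower bound

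$$\sigma(1-t^2)+2st\sqrt b-Cs/\sqrt b=\sigma+s^2b/\sigma-Cs/\sqrt b .\qquad∎$$

**Lemma 3** *For $r\ge1$ and $0<\epsilon\le c$, a scheme with $O(r^2/\epsilon^2)$ measurements estimates $\lambda_1$ with relative error $\epsilon$ and probability at least $0.9$ whenever $\operatorname{sr}(X)\le r$.*

*Proof.* Form $Z=\Phi X\Psi^T$ with $b=\lceil Cr/\epsilon^2\rceil$. By (1), with probability at least $0.95$, the norm $\sigma=\|Z\|$ satisfies $\sigma^2=(1\pm\epsilon/3)\lambda_1$ and $\|Z\|_F^2\le2r\sigma^2$.

Measure only $y_\ell=\langle G_\ell,Z\rangle$ for $\ell\le m_0=\lceil32br\rceil$, with independent standard Gaussian matrices $G_\ell$. These are linear measurements of $X$. Put

$$\hat Z=\frac1{m_0}\sum_\ell y_\ell G_\ell,\qquad s=\frac{\|y\|}{m_0}.$$

Decompose each $G_\ell$ along $Z$ and its orthogonal complement. This gives $\hat Z=\alpha Z+sG$, where $G$ is standard Gaussian and independent of $s$. Here $\alpha=(\|g\|^2-g_0\|g\|)/m_0$, with $g=y/\|Z\|_F$ and $g_0$ an auxiliary standard Gaussian variable that supplies the component of $G$ along $Z$.

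With probability at least $0.99$, we have $\alpha=1+O(m_0^{-1/2})$ and $s\le2\|Z\|_F/\sqrt{m_0}$. In that case $\sigma\ge2s\sqrt b$. Lemma 2 and the Gaussian Poincaré bound $\operatorname{Var}(\|Z+sG\|\mid s)\le s^2$ then give

$$\|\hat Z\|=\sigma+s^2b/\sigma+O(\sigma\sqrt{r/b}),$$

outside a further event of probability $0.01$.

Output the square of the larger root of $x+s^2b/x=\|\hat Z\|$, or zero if there is no real root. The left side has derivative at least $1/2$ for $x\ge0.71\sigma$. The root is therefore $\sigma(1+O(\sqrt{r/b}))$, which suffices when the constant in $b$ is large. ∎

To prove the upper bound in Theorem 1, let $r_*=\max\mathcal R$. Keep a coarse two-sided projection of side $Cr_*$, and let $\varrho$ be its stable rank. By (1), with probability at least $0.95$, the value $\varrho$ is within a factor 2 of $\operatorname{sr}(X)$ if $\operatorname{sr}(X)\le2r_*$, and $\varrho\ge r_*$ otherwise.

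Independently, keep one block from Lemma 3 with parameters $(8r,\epsilon_r)$ for each $r\in\mathcal R$. Among the indices $r\in[\varrho/4,2\varrho]$, read the block with the smallest $\epsilon_r$. These indices include the true class, and each satisfies $\operatorname{sr}(X)\le8r$. The scheme succeeds with probability at least $0.95\cdot0.9>2/3$ and uses $O(\sum_rr^2/\epsilon_r^2)$ measurements. This construction does not need $r\ge r_0$.

For Corollary 1, use all powers of two from 1 to $16K/\epsilon$, with $\epsilon_r=\min\{c,\epsilon(1+r/K)\}$. Output zero if $\varrho>2K/\epsilon$, and otherwise proceed as above. On the coarse event, the zero output is chosen only when $\operatorname{sr}(X)>K/\epsilon$, where it satisfies (3). It is always chosen when $\operatorname{sr}(X)\ge2r_*$. The total size is $O(K^2\epsilon^{-2}\log(1/\epsilon))$. ∎

## Appendix C: Proof of Theorem 2

Take $\gamma=1/(2a)$, so that $K^\gamma\le\epsilon^{-1/2}$. Let $\mathcal P$ be the powers of two in

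$$\big[\,C_\gamma K^{1+\gamma},\ c_\gamma K/(10\epsilon)\,\big].$$

For $\epsilon_a$ small enough, $|\mathcal P|\ge\frac13\log_2(1/\epsilon)$.

For $p\in\mathcal P$, set $\delta=10\epsilon p/K$. The assumption $n\ge CK/\epsilon^2$ gives both $n\ge C_1p/\delta^2$ and $C_1/\sqrt n\le\epsilon$. Put

$$\theta^*=2-\frac{K(1+15\delta)}{2p}.$$

Since $K\delta/(2p)=5\epsilon$, we have $\theta_1\ge\theta^*+4\epsilon$ on $\mathcal X_0$ and $\theta_1\le\theta^*-4\epsilon$ on $\mathcal X_1$. The permitted error is at most $3\epsilon$ on both sets. Comparing $\hat\theta$ with $\theta^*$ therefore distinguishes them.

Proposition 1 gives $\mathbb E[p\nu_p]\ge c_\gamma K^2/(100\epsilon^2)$ for every $p\in\mathcal P$. Summing and using (2) proves the bound.

For the last assertion, observe that the argument used accuracy only on matrices with $\|X\|_F^2\le3$. Apply it with $K-1$ and $n-1$, and give the scheme the input $\operatorname{diag}(6,X)$. The new entry adds a known amount to each measurement. It carries more than 90% of the energy, and the rank-$K$ residual of the enlarged matrix equals the rank-$(K-1)$ residual of $X$. ∎

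## Appendix D: Exponential Moments of Rank-One Sign Matrices

Part (i) below is the sign analogue of [12, Lemma 3].

**Lemma 4** *Let $z=uv^T/\sqrt p$, where $u,v\in\{\pm1\}^p$ are independent and uniform.*

*(i) If $D$ is a $p\times p$ matrix with $\|D\|_F^2\le p/2$, then $\mathbb Ee^{\langle D,z\rangle}\le e^{\|D\|_F^2/p}$.*

*(ii) If $\mathcal B$ is a positive semidefinite operator on $\mathbb R^{p\times p}$ with $\|\mathcal B\|\le1/8$, then $\mathbb Ee^{\langle z,\mathcal Bz\rangle}\le e^{4\operatorname{tr}\mathcal B/p}$.*

*Proof.* For every vector $x$, we have $\mathbb Ee^{x^Tu}\le e^{\|x\|^2/2}$. If $0\preceq T\preceq I/4$ and $g$ is standard Gaussian, it follows that

$$\mathbb Ee^{u^TTu}=\mathbb Ee^{\sqrt2\,g^TT^{1/2}u}\le\mathbb Ee^{g^TTg}=\det(I-2T)^{-1/2}\le e^{2\operatorname{tr}T}. \tag{10}$$

For (i), averaging over $u$ gives at most $e^{\|Dv\|^2/(2p)}$. Now apply (10) to $v$ with $T=D^TD/(2p)$.

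For (ii), fix $v$ and write $\langle z,\mathcal Bz\rangle=u^TT_vu$. Since $\|v\|^2=p$, we have $\|T_v\|\le\|\mathcal B\|$. By (10), the average over $u$ is at most $e^{2\operatorname{tr}T_v}$.

Next, $2\operatorname{tr}T_v=v^TT'v$, where $T'$ is $2/p$ times the sum of the $p$ diagonal blocks of $\mathcal B$ indexed by rows. Thus $0\preceq T'\preceq I/4$ and $\operatorname{tr}T'=2\operatorname{tr}\mathcal B/p$. A second application of (10) finishes the proof. ∎

## References

1. Adler, R., Taylor, J.: Random Fields and Geometry. Springer (2007)
2. Andoni, A., Nguyen, H.L.: Eigenvalues of a matrix in the streaming model. In: Proc. SODA, pp. 1729–1737 (2013)
3. Benaych-Georges, F., Nadakuditi, R.R.: The singular values and vectors of low rank perturbations of large rectangular random matrices. J. Multivariate Anal. **111** (2012)
4. Cohen, M.B., Nelson, J., Woodruff, D.P.: Optimal approximate matrix product in terms of stable rank. In: Proc. ICALP (2016)
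5. Davidson, K., Szarek, S.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1 (2001)
6. Ding, Q., Kolaczyk, E.D.: A compressed PCA subspace method for anomaly detection in high-dimensional data. arXiv:1109.4408
7. Do Ba, K., Indyk, P., Price, E., Woodruff, D.P.: Lower bounds for sparse recovery. In: Proc. SODA (2010)
8. Ingster, Y., Suslina, I.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2002)
9. Jackson, J.E., Mudholkar, G.: Control procedures for residuals associated with principal component analysis. Technometrics **21**(3), 341–349 (1979)
10. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113** (1999)
11. Li, Y., Lin, H., Woodruff, D.P.: Optimal sketching for residual error estimation for matrix and vector norms. In: Proc. ICLR (2024). arXiv:2408.08494
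12. Li, Y., Woodruff, D.P.: Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In: Proc. APPROX/RANDOM (2016). arXiv:2202.09797
13. Pham, D.-S., Venkatesh, S., Lazarescu, M., Budhaditya, S.: Anomaly detection in large-scale data stream networks. Data Mining and Knowledge Discovery **28** (2014)
14. Sharan, V., Gopalan, P., Wieder, U.: Efficient anomaly detection via matrix sketching. In: Proc. NeurIPS (2018). arXiv:1804.03065
15. Swartworth, W., Woodruff, D.P.: Optimal eigenvalue approximation via sketching. In: Proc. STOC (2023). arXiv:2304.09281
16. Trotter, H.F.: Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. Adv. Math. **54** (1984)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
18. Yang, L.F.: Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247 (2026)
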